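\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\br}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Tg}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\grad}{\mathrm{grad}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\Retr}{\mathrm{Retr}}
\newcommand{\Round}{\mathrm{Round}}
\newcommand{\diag}{\mathrm{diag}}

\title{A Short Complexity Proof for Riemannian Block Coordinate Descent
on the Projection Robust Wasserstein Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The projection robust Wasserstein distance is the value of a max-min problem over the Stiefel manifold and a transportation polytope. Huang, Ma and Lai showed that their Riemannian block coordinate descent (RBCD) method finds an $\epsilon$-stationary point of this problem in $O(\log(n)\epsilon^{-3})$ iterations. We give a short proof of their theorem, with the algorithm, its parameters and its output unchanged. The idea is to analyze each Riemannian step together with the row scaling that follows it. The progress of a whole iteration then satisfies an exact identity, and Pinsker's inequality replaces the smoothness analysis of the dual objective. The resulting bound is explicit and does not depend on the starting point. The same argument covers the adaptive variant of the method.
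\end{abstract}

\section{Introduction}

Estimating a Wasserstein distance in high dimension requires very many samples. Paty and Cuturi \cite{PC19} and Niles-Weed and Rigollet \cite{NR19} therefore suggested comparing two measures on the $k$-dimensional subspace that separates them best. The resulting quantity is the projection robust Wasserstein (PRW) distance.

Consider the measures $\sum_{i=1}^n r_i\delta_{x_i}$ and $\sum_{j=1}^n c_j\delta_{y_j}$ on $\br^d$, where $n\ge2$ and $r,c$ are positive probability vectors (atoms of weight zero can be discarded). Let
\[
\Pi=\{\pi\in\br_+^{n\times n}:\pi\one=r,\ \pi^\top\one=c\},\qquad
\M=\{U\in\br^{d\times k}:U^\top U=I\}.
\]
With $z_{ij}=x_i-y_j$, the squared PRW distance is
\begin{equation}\label{PRW}
\max_{U\in\M}\ \min_{\pi\in\Pi}\ f(\pi,U):=\langle\pi,M(U)\rangle,
\qquad M(U)_{ij}:=\|U^\top z_{ij}\|^2 .
\end{equation}
We write $K=\max_{ij}\|z_{ij}\|^2$ and exclude the trivial case $K=0$. This constant is denoted by $\|C\|_\infty$ in \cite{HML21}.

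Lin et al.\ \cite{Lin20} treated \eqref{PRW} by Riemannian gradient ascent, solving a regularized transport problem at each step. Huang, Ma and Lai \cite{HML21} found that one sweep of Sinkhorn's algorithm \cite{Cut13} per step is enough. Their main result \cite[Theorems 4.12 and 4.13]{HML21} is that this method, RBCD, returns an $(\epsilon_1,\epsilon_2)$-stationary point after $O(\log(n)(\epsilon_2^{-3}+\epsilon_1^{-2}\epsilon_2^{-1}))$ iterations, each costing $O(n^2dk+dk^2+k^3)$ operations. Their proof follows a log-sum-exp dual objective through the three block updates separately. It uses eight lemmas, the central one being a Lipschitz estimate for the gradient of that objective in $U$.

The order $\epsilon^{-3}$ has since been obtained for other algorithms. Jiang and Liu \cite{JL22} proved it for an inexact Barzilai--Borwein method with a line search and an inner Sinkhorn loop. It is also known for general minimax methods on manifolds \cite{XJLS24,CDW26}, which on \eqref{PRW} would require projections or proximal steps on $\Pi$. We are not aware of an earlier simplification of the proof for RBCD itself.

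\paragraph{Contributions.} The algorithms and their orders of complexity are due to \cite{HML21}. This paper contributes a shorter proof, based on three observations.
\begin{enumerate}
\item If a Riemannian step is grouped with the \emph{next} row scaling, every transport matrix that has to be examined has total mass one. A linear potential can then be used. Its increase over an iteration is exactly two relative entropies plus the change in transport cost; see \eqref{identity}. The dual objective is never differentiated.
\item One bound on the scaling vectors limits the range of the potential and also controls the suboptimality of the output. No optimizer of a regularized problem is needed, and the starting point drops out of the estimate.
\item The rounding procedure passes through the entrywise minimum of the last two Sinkhorn matrices, so its error can be read off directly.
\end{enumerate}
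The individual tools are known. For a fixed cost, Altschuler, Weed and Rigollet \cite{AWR17} measured Sinkhorn's progress by relative entropy and Pinsker's inequality. Absorbing a linear term into a relative entropy is the usual step in entropic mirror descent \cite{BT03}, and is the dual form of the smoothness of log-sum-exp. Ballu and Berthet \cite{BB22} combined a mirror step with a single marginal scaling for convex problems on $\Pi$. Lemma \ref{lem:bound} is a version of the standard oscillation bound for Sinkhorn potentials, as in Luo, Yang and Wei \cite[Lemma 2.6]{LYW23}. From the literature, our convergence proof takes only the inequalities \eqref{retr} and \eqref{pinsker} below.

\paragraph{Organization.} Section \ref{sec:prel} collects the background, and Section \ref{sec:alg} recalls RBCD. Section \ref{sec:conv} contains the proof. Section \ref{sec:adap} applies it to the adaptive variant, and Section \ref{sec:con} concludes.

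\section{Preliminaries}\label{sec:prel}

For matrices, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product, and the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The tangent space of $\M$ at $U$ is $\Tg_U\M=\{S:S^\top U+U^\top S=0\}$, with orthogonal projection $\Proj_U(A)=A-U(U^\top A+A^\top U)/2$. The Riemannian gradient is $\grad_Uf=\Proj_U\nabla_Uf$.

As in \cite{HML21}, we fix a retraction $\Retr_U:\Tg_U\M\to\M$ and constants $L_1,L_2>0$ such that, for all $U\in\M$ and $S\in\Tg_U\M$,
\begin{equation}\label{retr}
\|\Retr_U(S)-U\|_F\le L_1\|S\|_F,\qquad
\|\Retr_U(S)-U-S\|_F\le L_2\|S\|_F^2 .
\end{equation}
Such constants exist by \cite{BAC19}, and they enter the step size of RBCD.

The function $f(A,U)=\langle A,M(U)\rangle$ is defined for every $A\in\br^{n\times n}$. It is linear in $A$, and it is convex in $U\in\br^{d\times k}$ when $A$ has nonnegative entries. Its gradient is $\nabla_Uf(A,U)=2\sum_{ij}A_{ij}z_{ij}(U^\top z_{ij})^\top$. For $U\in\M$ we have $\|U^\top z\|\le\|z\|$, and hence
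\begin{equation}\label{basic}
0\le M(U)_{ij}\le K,\qquad
\|\grad_Uf(A,U)\|_F\le\|\nabla_Uf(A,U)\|_F\le2K\|A\|_1 .
\end{equation}

Pinsker's inequality \cite{CT06} states that, for positive matrices $A,B$ whose entries each sum to one,
\begin{equation}\label{pinsker}
\KL(A\|B):=\sum_{ij}A_{ij}\log\frac{A_{ij}}{B_{ij}}\ \ge\ \frac12\|A-B\|_1^2 .
\end{equation}

\section{The Riemannian Block Coordinate Descent Algorithm}\label{sec:alg}

For tolerances $\epsilon_1\ge\epsilon_2>0$, the parameters chosen in \cite{HML21} are
\begin{equation}\label{param}
\eta=\frac{\epsilon_2}{4\log(n)+2},\qquad
\rho=\frac{2K}{\eta}+\frac{4K^2}{\eta^2},\qquad
\tau=\frac1{4L_2K/\eta+\rho L_1^2}.
\end{equation}
We need $\rho$ and $\tau$ only through
\begin{equation}\label{L}
L:=\eta/\tau=4KL_2+2KL_1^2+4K^2L_1^2/\eta .
\end{equation}
Put $\zeta(u,v,U)_{ij}=\exp(u_i+v_j-M(U)_{ij}/\eta)$. Algorithm \ref{alg} is RBCD. The search direction called $\xi^{t+1}$ in \cite{HML21} equals $-G^t/\eta$ here.

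\begin{algorithm}[ht]
\caption{RBCD \cite{HML21}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the two measures, $\epsilon_1\ge\epsilon_2>0$, and any $U^0\in\M$, $u^0,v^0\in\br^n$.
\FOR{$t=0,1,2,\ldots$}
\STATE $u^{t+1}=u^t+\log\big(r./(\zeta(u^t,v^t,U^t)\one)\big)$, \quad $P^t=\zeta(u^{t+1},v^t,U^t)$
\STATE $v^{t+1}=v^t+\log\big(c./((P^t)^\top\one)\big)$, \quad $Q^t=\zeta(u^{t+1},v^{t+1},U^t)$
\STATE $G^t=\grad_Uf(Q^t,U^t)$, \quad $\delta_t=\|c-(P^t)^\top\one\|_1$
\STATE $U^{t+1}=\Retr_{U^t}(S^t)$, where $S^t=G^t/L$
\STATE \textbf{break} if $\|G^t\|_F\le\epsilon_1/4$ and $\delta_t\le\epsilon_2/(8K)$
\ENDFOR
\STATE \textbf{Output:} $\hat U=U^t$ and $\hat\pi=\Round(P^t)$.
\end{algorithmic}
\end{algorithm}

The procedure $\Round$ comes from \cite{AWR17}. It scales down each row whose sum exceeds $r_i$ so that it sums to $r_i$, and then does the same for the columns and $c$. If $R$ is the resulting matrix, it returns
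\begin{equation}\label{round}
R+e_re_c^\top/\|e_r\|_1,\qquad e_r=r-R\one,\quad e_c=c-R^\top\one,
\end{equation}
with the correction omitted when $e_r=0$.

By construction, $P^t$ has row sums $r$ and $Q^t$ has column sums $c$, so both have mass one. Moreover,
\begin{equation}\label{PQ}
Q^t_{ij}=P^t_{ij}\,\frac{c_j}{((P^t)^\top\one)_j},
\qquad\text{and therefore}\qquad \|P^t-Q^t\|_1=\delta_t .
\end{equation}
We will use the variables $a^t=\eta(u^t-\log r)$, $b^t=\eta(v^t-\log c)$ and $M^t=M(U^t)$, in which
\begin{equation}\label{gibbs}
\eta\log\frac{P^t_{ij}}{r_ic_j}=a^{t+1}_i+b^t_j-M^t_{ij},\qquad
\eta\log\frac{Q^t_{ij}}{r_ic_j}=a^{t+1}_i+b^{t+1}_j-M^t_{ij}.
\end{equation}

\section{Convergence Analysis}\label{sec:conv}

We keep the original notion of stationarity.

\begin{definition}[{\cite[Definition 4.1]{HML21}}]
A pair $(\hat\pi,\hat U)\in\Pi\times\M$ is $(\epsilon_1,\epsilon_2)$-stationary for \eqref{PRW} if
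\[
\|\grad_Uf(\hat\pi,\hat U)\|_F\le\epsilon_1
\quad\text{and}\quad
f(\hat\pi,\hat U)-\min_{\pi\in\Pi}f(\pi,\hat U)\le\epsilon_2 .
\]
\end{definition}

We begin with the bound on the scaling vectors.

\begin{lemma}[Boundedness]\label{lem:bound}
For $t\ge1$ and all $i,j$, both $a^t_i+b^t_j$ and $a^{t+1}_i+b^t_j$ lie in $[-K,2K]$.
\end{lemma}

\begin{proof}
By \eqref{gibbs}, the row sums of $P^{t-1}$ and the column sums of $Q^{t-1}$ give
\[
e^{-a^t_i/\eta}=\sum_jc_j\,e^{(b^{t-1}_j-M^{t-1}_{ij})/\eta},\qquad
e^{-b^t_j/\eta}=\sum_ir_i\,e^{(a^t_i-M^{t-1}_{ij})/\eta}.
\]
All costs lie in $[0,K]$. The first equation thus gives $a^t_i\in[m,m+K]$ for every $i$, where $m=-\eta\log\sum_jc_je^{b^{t-1}_j/\eta}$. The second then gives $-b^t_j\in[m-K,m+K]$. Subtracting proves the first claim. The second claim follows in the same way from the column sums of $Q^{t-1}$ and the row sums of $P^t$, since we used only the range of the costs.
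\end{proof}

The next lemma bounds the errors of the output by the two quantities in the stopping test.

\begin{lemma}[Quality of the output]\label{lem:out}
For $t\ge0$, the matrix $\hat\pi=\Round(P^t)$ belongs to $\Pi$, and
\[
\|\grad_Uf(\hat\pi,U^t)\|_F\le\|G^t\|_F+2K\delta_t,\qquad
f(\hat\pi,U^t)-\min_{\pi\in\Pi}f(\pi,U^t)\le\eta\log n+2K\delta_t .
\]
\end{lemma}

\begin{proof}
Write $P=P^t$ and $Q=Q^t$. Rounding does not rescale the rows of $P$, so \eqref{PQ} shows that $R=\min(P,Q)$ entrywise. The vectors $e_r,e_c$ in \eqref{round} are thus nonnegative, and each sums to $1-\|R\|_1$. Hence $\hat\pi\in\Pi$ and $\hat\pi\ge R$. As $\hat\pi$ and $P$ both have mass one and dominate $R$,
\begin{equation}\label{close}
\|\hat\pi-Q\|_1\le\|\hat\pi-R\|_1+\|Q-R\|_1=\|P-R\|_1+\|Q-R\|_1=\|P-Q\|_1=\delta_t .
\end{equation}
The gradient bound now follows from \eqref{basic} with $A=\hat\pi-Q$.

For the other bound, let $W_{ij}=\eta\log(Q_{ij}/(r_ic_j))=a^{t+1}_i+b^{t+1}_j-M^t_{ij}$. Any $\pi\in\Pi$ has the same marginals as $\hat\pi$, so
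\[
\langle\hat\pi-\pi,M^t\rangle=\langle\pi-\hat\pi,W\rangle
=\langle\pi,W\rangle-\langle Q,W\rangle+\langle Q-\hat\pi,W\rangle .
\]
Since $Q_{ij}\le c_j$, we have $\langle\pi,W\rangle\le\eta\sum_ir_i\log(1/r_i)\le\eta\log n$. Next, $\langle Q,W\rangle=\eta\KL(Q\|rc^\top)\ge0$. Finally, $\|W\|_\infty\le2K$ by Lemma \ref{lem:bound}, so the last term is at most $2K\delta_t$ by \eqref{close}.
\end{proof}

To count the iterations, we use the linear potential
\[
D_t:=r^\top a^{t+1}+c^\top b^t .
\]
The following lemma allows any tangent step, so that it also applies in Section \ref{sec:adap}.

\begin{lemma}[Increase of $D_t$]\label{lem:inc}
For $t\ge0$ and any choice of $S^t\in\Tg_{U^t}\M$ in Algorithm \ref{alg},
\[
D_{t+1}-D_t\ \ge\ \frac\eta2\delta_t^2+\langle G^t,S^t\rangle-\frac L2\|S^t\|_F^2 .
\]
\end{lemma}

\begin{proof}
Let $\Delta=M^{t+1}-M^t$. From \eqref{gibbs}, the column sums of $Q^t$ and the row sums of $P^{t+1}$, we obtain
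\[
\eta\KL(Q^t\|P^t)=c^\top(b^{t+1}-b^t),\qquad
\eta\KL(P^{t+1}\|Q^t)=r^\top(a^{t+2}-a^{t+1})-\langle P^{t+1},\Delta\rangle .
\]
Their sum is the identity
\begin{equation}\label{identity}
D_{t+1}-D_t=\eta\KL(Q^t\|P^t)+\eta\KL(P^{t+1}\|Q^t)+\langle P^{t+1},\Delta\rangle .
\end{equation}
The second relative entropy lets us replace $P^{t+1}$ by $Q^t$ in the last term. Indeed, with $\theta=\|P^{t+1}-Q^t\|_1$, Pinsker's inequality and completing the square give
\begin{equation}\label{absorb}
D_{t+1}-D_t\ge\frac\eta2\delta_t^2+\frac\eta2\theta^2+\langle Q^t,\Delta\rangle-\theta\|\Delta\|_\infty
\ge\frac\eta2\delta_t^2+\langle Q^t,\Delta\rangle-\frac{\|\Delta\|_\infty^2}{2\eta}.
\end{equation}
Now use \eqref{retr} and \eqref{basic}. Since $f(Q^t,\cdot)$ is convex and $S^t$ is tangent,
\[
\langle Q^t,\Delta\rangle\ge\langle\nabla_Uf(Q^t,U^t),U^{t+1}-U^t\rangle
\ge\langle G^t,S^t\rangle-2KL_2\|S^t\|_F^2 .
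\]
Factoring the difference of squares gives
\[
|\Delta_{ij}|=\big|\big\langle(U^{t+1}-U^t)^\top z_{ij},\,(U^{t+1}+U^t)^\top z_{ij}\big\rangle\big|
\le2KL_1\|S^t\|_F .
\]
Insert these two bounds into \eqref{absorb}, and note that $2KL_2+2K^2L_1^2/\eta\le L/2$ by \eqref{L}.
\end{proof}

We can now prove Theorems 4.12 and 4.13 of \cite{HML21}. If $\epsilon_2\ge16K$, the algorithm stops at $t=0$, because $\delta_0\le2$ and $\|G^0\|_F\le2K$. The $O(\cdot)$ bounds below refer to the remaining range $\epsilon_2<16K$, and their constants depend only on $L_1$ and $L_2$.

\begin{theorem}\label{thm:iter}
With the parameters \eqref{param} and any starting point, Algorithm \ref{alg} stops at an iteration
\begin{equation}\label{T}
T\le1+\max\left\{\frac{384K^3}{\eta\epsilon_2^2},\ \frac{96KL}{\epsilon_1^2}\right\}
=O\left(K^3\log(n)\left(\frac1{\epsilon_2^3}+\frac1{\epsilon_1^2\epsilon_2}\right)\right).
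\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:inc} with $S^t=G^t/L$. Whenever the stopping test fails,
\[
D_{t+1}-D_t\ge\frac\eta2\delta_t^2+\frac{\|G^t\|_F^2}{2L}
\ge\gamma:=\min\left\{\frac{\eta\epsilon_2^2}{128K^2},\ \frac{\epsilon_1^2}{32L}\right\}.
\]
By Lemma \ref{lem:bound}, $D_t=\sum_{ij}r_ic_j(a^{t+1}_i+b^t_j)$ lies in $[-K,2K]$ for $t\ge1$. If the test fails for $t=1,\ldots,N$, it follows that $N\gamma\le D_{N+1}-D_1\le3K$. Thus $T\le1+3K/\gamma$, which is the explicit bound. For $\epsilon_2<16K$ we have $\eta<8K$, so $L=O(K^2/\eta)$, and $1/\eta=O(\log(n)/\epsilon_2)$ gives the stated order.
\end{proof}

\begin{theorem}\label{thm:arith}
The output of Algorithm \ref{alg} is $(\epsilon_1,\epsilon_2)$-stationary for \eqref{PRW}. With the QR or polar retraction, as in \cite{HML21}, the number of arithmetic operations is
\[
O\left((n^2dk+dk^2+k^3)\,K^3\log(n)\left(\frac1{\epsilon_2^3}+\frac1{\epsilon_1^2\epsilon_2}\right)\right).
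\]
\end{theorem}

\begin{proof}
At termination, $\|G^T\|_F\le\epsilon_1/4$ and $2K\delta_T\le\epsilon_2/4\le\epsilon_1/4$. Also $\eta\log n\le\epsilon_2/4$. By Lemma \ref{lem:out}, the output is even $(\epsilon_1/2,\epsilon_2/2)$-stationary.

In one iteration, the vectors $(U^t)^\top z_{ij}$, the matrix $M^t$ and the gradient $\nabla_Uf(Q^t,U^t)$ cost $O(n^2dk)$ operations by their defining formulas. The two scalings cost $O(n^2)$. The tangent projection and the retraction cost $O(dk^2+k^3)$. Computing $K$ and rounding are done once and cost $O(n^2d)$. Theorem \ref{thm:iter} completes the count.
\end{proof}

\begin{remark}
We compare this with the proof in \cite{HML21}. The Lipschitz estimate \cite[Lemma 4.8]{HML21} tracks the normalized plan along a chord leaving $\M$, using strong convexity of the regularized primal problem. It is followed by three block-decrease lemmas. Lemma \ref{lem:inc} replaces all four. The analysis of the output \cite[Lemma 4.6]{HML21} uses the characterization of regularized optimal plans, an auxiliary transport problem with perturbed marginals, and two applications of the rounding lemma of \cite{AWR17}. Lemma \ref{lem:out} needs none of these. Lastly, the iteration bound derived in \cite{HML21} contains the initial value of the dual objective, which does not appear in \eqref{T}.
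\end{remark}

\section{The Adaptive Algorithm}\label{sec:adap}

The adaptive method RABCD of \cite{HML21}, based on \cite{KJM19}, differs from Algorithm \ref{alg} only in the step $S^t$. Fix $\alpha,\beta\in(0,1)$. Starting from $p^0=0$, $q^0=0$, $\hat p^0=\alpha K^2\one_d$ and $\hat q^0=\alpha K^2\one_k$, it computes
\begin{align*}
p^{t+1}&=\beta p^t+(1-\beta)\,\diag(G^t(G^t)^\top)/k, & \hat p^{t+1}&=\max\{\hat p^t,p^{t+1}\},\\
q^{t+1}&=\beta q^t+(1-\beta)\,\diag((G^t)^\top G^t)/d, & \hat q^{t+1}&=\max\{\hat q^t,q^{t+1}\}.
\end{align*}
Its prescribed step size is $\alpha K\tau/2$, with $\tau$ as in \eqref{param}. Writing $\odot$ for the entrywise product, the step is
\[
S^t=\Proj_{U^t}(\Lambda\odot G^t),\qquad
\Lambda_{il}=\frac{\alpha K}{2L}\,(\hat p^{t+1}_i\hat q^{t+1}_l)^{-1/4}.
\]
The three lemmas of Section \ref{sec:conv} hold for any tangent steps, so they also yield \cite[Theorem 5.1]{HML21}.

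\begin{theorem}
From any starting point, RABCD returns an $(\epsilon_1,\epsilon_2)$-stationary point of \eqref{PRW} at an iteration
\[
T\le1+\max\left\{\frac{384K^3}{\eta\epsilon_2^2},\ \frac{384KL}{\alpha\epsilon_1^2}\right\}
=O\left(K^3\log(n)\left(\frac1{\epsilon_2^3}+\frac1{\alpha\epsilon_1^2\epsilon_2}\right)\right).
\]
\end{theorem}

\begin{proof}
Since $\|G^t\|_F\le2K$ for every $t$, all entries of $\hat p^t$ and $\hat q^t$ stay in $[\alpha K^2,4K^2]$. Hence $\alpha/(4L)\le\Lambda_{il}\le1/L$. As $G^t$ is tangent and $\Proj_{U^t}$ is an orthogonal projection,
\[
\langle G^t,S^t\rangle-\frac L2\|S^t\|_F^2
\ge\sum_{il}\Big(\Lambda_{il}-\frac L2\Lambda_{il}^2\Big)(G^t_{il})^2
\ge\frac{\alpha}{8L}\|G^t\|_F^2 .
\]
The count in Theorem \ref{thm:iter} therefore applies with $4L/\alpha$ in place of $L$. Stationarity follows as in Theorem \ref{thm:arith}, because the stopping test is the same.
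\end{proof}

\section{Conclusion}\label{sec:con}

We have reproved the complexity theorems of Huang, Ma and Lai for RBCD and RABCD from the identity \eqref{identity}, Pinsker's inequality and a bound on the scaling vectors. The iteration bounds have explicit constants and hold uniformly over all starting points. Since \eqref{identity} and \eqref{absorb} are valid for any sequence of cost matrices, they may also be useful for other methods that update a cost between Sinkhorn sweeps.

\end{document}
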